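# Local Minimax Estimation of Multivariate Density with Auxiliary Data: An Exact Constant and the Limits of Regression Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of the density of a variable $Y$ on the $p$-dimensional torus from $n$ pairs $(X,Y)$ and $n_X$ further observations of $X$. Risk is the maximum integrated mean squared error over a neighbourhood of a fixed joint law, whose marginal density is bounded away from zero and infinity. We assume that the atoms of the Gibbs sampler $Y\to X\to Y$, if any, lie on countably many invertible $C^1$ branches. A minorization condition is added when $n_X/n\to\infty$. For analytic densities we find the exact minimax constant. It is an escape probability of the sampler when it carries a frequency vector along with it. For analytic classes, and for Sobolev classes of order $s>p/2$, we show that regression adjustment of a kernel estimator is asymptotically minimax if and only if the branches have orthogonal derivatives almost surely. Otherwise it can be inefficient by an arbitrarily large factor, even when it uses the true conditional distribution. In the analytic case, under a regularity condition in $X$, the exact constant is attained without knowledge of the joint law.

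## 1 Introduction

A cheap record often narrows a measurement down to a short list of values without revealing it. A cast may show both hind pugmarks of an animal but not which one is the left. An instrument may have run in one of two modes without logging which. If the ambiguity has been resolved for some records, how should the unresolved ones be used to estimate the density of the measurement?

Sengupta, Bandyopadhyay and Bose (2009) studied paired observations of $(X,Y)$ supplemented by observations of $X$ alone. Their estimator of the density of $Y$ replaces each unobserved kernel by its conditional expectation given $X$. For normal data and a known conditional density, they showed that this reduces the integrated mean squared error (IMSE). Other kernel estimators for incomplete data are due to Titterington and Mill (1983), Hazelton (2000) and Wang (2008), and Efromovich (2018) treats series estimators. Hall and Neumeyer (2006) use extra marginal data to estimate a joint density. Chen (2026) obtains gains from a large auxiliary sample under a model for the odds between two populations.

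For a single mean $E\psi(Y)$ in an unrestricted model, the efficient estimator is known. One subtracts $E[\psi(Y)\mid X]$ from the paired observations and adds back its average over all the $X$'s (Robins, Rotnitzky and Zhao, 1994; Chen, Hong and Tarozzi, 2008; Zhang, Brown and Cai, 2019). We call this *regression adjustment*. Berrett (2024) extends the theory to general patterns of incompleteness. A kernel estimator is a family of sample means, so one might expect regression adjustment of the kernel to be the best use of the auxiliary data.

In this article, we determine when that is so, under conditions (C1) and (C2) below. The reason it can fail is that smoothness is itself information. High-frequency waves in $Y$ have mean almost zero, and can serve as control variates. When $X$ leaves several candidates for $Y$, the error in predicting a low-frequency wave at one candidate can be strongly correlated with a high-frequency wave at another. A fixed number of known moments changes only the $O(1/n)$ term of the IMSE (Chen, 1997). Here the number of useful moments grows with $n$, and the leading term changes. To our knowledge, this effect and the resulting constant have not been described before.

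The data are of type $D_{n,n_X,0}$ in the notation of Sengupta et al. (2009). That is, $(X_i,Y_i)$ is observed for $i\le n$ and $X_i$ for $n<i\le n+n_X$, all units being independent with a common law. We assume that

$$\lambda_n=\frac{n_X}{n+n_X}\to\lambda\in(0,1]. \tag{1.1}$$

In Section 2, we describe the model, the estimators and a Markov chain that governs the risk. The large sample results are in Section 3, and examples in Section 4. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Estimation of density

### 2.1 The local model

Let $Y$ take values in $\mathbb T^p=\mathbb R^p/\mathbb Z^p$ and $X$ in a standard Borel space. Fix a joint law $P$ under which $Y$ has a density $f$ bounded away from zero and infinity. Write $e_k(y)=e^{2\pi i k\cdot y}$, $\langle g,h\rangle=\int g\bar h$ and $g_k=\langle g,e_k\rangle$. For $L>0$, let $\mathcal E$ be the set of real functions $\delta$ with $\delta_0=0$ and $\sum a_k^2|\delta_k|^2\le L$. We consider two cases.

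(i) *Analytic case:* $a_k=e^{\gamma|k|}$ with $\gamma>0$. Put $\beta=1$.

(ii) *Sobolev case:* $a_k=|k|^s$ with $s>p/2$. Put $\beta=2s/(2s+p)$.

The data come from a law $Q$ under which $Y$ has density $q$. Following the local approach of Golubev (1991), define

$$\mathcal Q_n=\Big\{Q\ll P:\ \Big|\frac{dQ}{dP}-1\Big|\le\frac1{\log n},\ q-f\in\mathcal E\Big\},\qquad R_n=\inf_{\hat q}\sup_{Q\in\mathcal Q_n}E_Q\|\hat q-q\|^2 .$$

The estimator may depend on $P$. Theorem 3 removes this dependence in the analytic case.

Let $B=\{\xi\in\mathbb R^p:0<|\xi|\le1\}$. In the analytic case, put $r_n=|B|(\log n/2\gamma)^p/n$. In the Sobolev case, put $b(\xi)=(1-|\xi|^s)_+$ and define $M(N)$ and $r_N$ by

$$M(N)^{2s+p}\int b(1-b)=LN,\qquad r_N=\frac{M(N)^p}{N}\int b. \tag{2.1}$$

Then $r_{n/v}=v^\beta r_n$. These are the classical risks for $n$ direct observations (see Pinsker, 1980; Efromovich and Pinsker, 1982; Golubev and Levit, 1996).

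### 2.2 Regression adjustment and control variates

For square integrable $\psi(Y)$ and $m(X)$, let

$$\hat\theta(\psi,m)=\frac1n\sum_{i=1}^n\{\psi(Y_i)-m(X_i)\}+\frac1{n+n_X}\sum_{i=1}^{n+n_X}m(X_i). \tag{2.2}$$

This is unbiased for $E_Q\psi(Y)$, whatever $m$ is. Its variance under $P$ is smallest when $m=E_P[\psi(Y)\mid X]$, and we then write $\hat\theta(\psi)$.

A *regression-adjusted kernel estimator* has the form $\hat q(y)=g(y)+\hat\theta(K(y-\cdot))$. Here $g,K\in L^2$ are nonrandom and may depend on $n$ and $P$. Let $R_n^{\rm reg}$ be the infimum of the maximum IMSE over $\mathcal Q_n$ among such estimators.

We shall compare them with the real part of

$$\hat q=f+\sum_{0<|k|\le M}b_k\{\hat\theta(\bar\psi_k)-\langle f,\psi_k\rangle\}e_k , \tag{2.3}$$

where $\psi_k-e_k$ contains no frequency $l$ with $0<|l|\le M$. The choice $\psi_k=e_k$ gives regression adjustment.

### 2.3 A Gibbs sampler that carries a frequency

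Let $Z_0$ have density $f$. Given $Z_r$, draw $X$ from its law under $P$ given $Y=Z_r$, and then draw $Z_{r+1}$ from the law of $Y$ given this $X$. This is the reversible chain of the two-stage Gibbs sampler (Liu, Wong and Kong, 1994). Denote its transition kernel by $T$, and put $\kappa=\Pr(Z_1=Z_0)$. We use two conditions.

**(C1)** For some $c\in[0,1]$, $T(y,\cdot)\ge cP_Y$ for almost every $y$, and $\rho=\lambda(1-c)<1$.

**(C2)** There are countably many $C^1$ diffeomorphisms $\phi_j$ between open subsets of $\mathbb T^p$ such that, for almost every $y$, each atom of $T(y,\cdot)$ equals some $\phi_j(y)$.

Condition (C1) holds with $c=0$ whenever $\lambda<1$. For $\lambda=1$, it holds if $P\ge cP_X\otimes P_Y$ for some $c>0$. Condition (C2) is vacuous if $T$ has no atoms.

Call step $r$ *atomic* if $Z_r$ is an atom of $T(Z_{r-1},\cdot)$. In that case $Z_r=\phi_j(Z_{r-1})$ for some $j$, and we set $D_r=\phi_j'(Z_{r-1})$. Two $C^1$ maps have the same derivative at almost every point where they agree, so the choice of $j$ does not matter. We call $P$ *isometric* if $D_1$ is almost surely orthogonal on the event that the first step is atomic.

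Let $\Omega=\{\xi:a<|\xi|\le a'\}$ be an annulus, with $0\le a<a'<\infty$. Draw $\xi_0$ uniformly from $\Omega$, independently of the chain. At an atomic step put

$$\xi_r=(D_r^{\top})^{-1}\xi_{r-1}.$$

From the first non-atomic step onwards put $\xi_r=\infty$. Define

$$\tau=\min\{r\ge1:\xi_r\in\Omega\},\qquad v(\Omega)=1-E\big[\lambda^{\tau};\ \tau<\infty,\ Z_\tau=Z_0\big]. \tag{2.4}$$

If the chain is killed with probability $1-\lambda$ at each step, $v(\Omega)$ is the probability that it fails to make its first return to the band $\Omega$ at its starting point. Define $v_\circ$ in the same way, with $\xi_0$ uniform on $B$ and $\tau=\min\{r\ge1:|\xi_r|=|\xi_0|\}$.

## 3 Large sample results

Our first result gives the exact value of the auxiliary sample for analytic densities.

**Theorem 1** *Suppose that (C1) and (C2) hold.*

*(i) In the analytic case, $R_n/r_n\to v(B)$.*

*(ii) In the Sobolev case, $\liminf R_n/r_n\ge v_\circ^{\beta}$.*

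Regression adjustment collects only the term $\tau=1$ of (2.4).

**Theorem 2** *Suppose that (C1) and (C2) hold. In both the analytic and the Sobolev case:*

*(i) $R_n^{\rm reg}/r_n\to(1-\lambda\kappa)^\beta$;*

*(ii) if $P$ is isometric, then $R_n/R_n^{\rm reg}\to1$;*

*(iii) if $P$ is not isometric, then $\limsup R_n/R_n^{\rm reg}<1$.*

**Remark 1** If $Y$ has a density given $X$, then $T$ has no atoms, and $R_n\sim r_n$ under (C1). The estimator (2.19) of Sengupta et al. (2009) is (2.2) with the first sum divided by $n+n_X$ in place of $n$. Its smaller leading variance relies on exact knowledge of the conditional density. For such laws on the torus, no estimator retains that advantage uniformly over $\mathcal Q_n$.

We now construct an estimator that does not use $P$. Let $\mathcal C_n$ be a partition of the range of $X$ into at most $\sqrt n$ cells, satisfying the following condition under $P$.

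**(C3)** For each $J>0$, $\displaystyle\max_{|k|\le J\log n}E\big|E[e_k(Y)\mid X]-E[e_k(Y)\mid\mathcal C_n]\big|^2\to0$.

A regular grid satisfies (C3) if $X$ lies in a cube and the conditional law of $Y$ is Hölder continuous in $x$ for the Wasserstein distance $W_1$. This follows because $e_k$ has Lipschitz constant $2\pi|k|$.

Put $M_\pm=(\log n\pm\sqrt{\log n})/2\gamma$. Set aside $n_0=\lceil n/\log n\rceil$ pairs as a pilot sample, and let $\lambda'=n_X/(n-n_0+n_X)$. For $0<|k|\le M_+$, choose $(\psi_k,m_k)$ to minimize the pilot average of

$$\ell(\psi,m)=|\psi(Y)-\lambda' m(X)|^2+\lambda'(1-\lambda')|m(X)|^2 .$$

The minimum is taken over

$$\psi=e_k+\sum_{M_+<|l|\le M_+^2}c_le_l,\qquad\sum|c_l|^2\le\log n,$$

and over functions $m$ that are constant on cells and zero on cells with no pilot observation. Let $\tilde q$ be the real part of $1+\sum_k\hat\theta(\bar\psi_k,\bar m_k)e_k$, with $\hat\theta$ computed from the remaining data.

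**Theorem 3** *In the analytic case, suppose that (C1)–(C3) hold and $\sum e^{2\gamma|k|}|f_k|^2<\infty$. Then $\tilde q$, which uses only the data, $\gamma$ and $\mathcal C_n$, satisfies*

$$\sup_{Q\in\mathcal Q_n}E_Q\|\tilde q-q\|^2\sim v(B)\,r_n .$$

## 4 Illustrations

*(i) Mismatched records.* Let $X=Y$ with probability $\alpha<1$, and otherwise let $X$ be an independent draw from $f$. Then $T=\alpha^2I+(1-\alpha^2)P_Y$, and $P$ is isometric. In both cases $R_n\sim(1-\lambda\alpha^2)^\beta r_n$, including when $\lambda=1$.

*(ii) Unknown side.* Let $X$ be the unordered pair $\{Y,\phi(Y)\}$, where $\phi$ is a $C^1$ involution without fixed points, and let $\lambda<1$. Put

$$\alpha(y)=\frac{f(y)}{f(y)+f(\phi(y))|\det\phi'(y)|},\qquad \omega(y)=\frac{|B\cap\phi'(y)^{\top}B|}{|B|}.$$

Each step lands at $Z_0=y$ with probability $\alpha(y)$, and at $\phi(y)$ otherwise. With probability $\omega(y)$ the frequency at $\phi(y)$ is in $B$, and then $\tau=1$. Otherwise $\tau$ is geometric. Hence

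$$v(B)=1-\int\lambda\alpha\Big\{\omega+\frac{1-\omega}{1-\lambda+\lambda\alpha}\Big\}f\,dy .$$

Regression adjustment is efficient exactly when $\phi'$ is orthogonal, as when the two sides are rigid mirror images.

*(iii) Unknown mode.* Let $X$ be uniform on $\mathbb T^2$, and let $Y$ equal $X$ or $AX$ according to a fair coin. Here $A$ is a symmetric integer matrix with eigenvalues $\mu>1$ and $1/\mu$. Then $\kappa=1/2$, so regression adjustment cannot reduce the risk by more than half.

**Theorem 4** *In example (iii), let $\lambda<1$ and $\omega=(4/\pi)\arctan(1/\mu)$.*

*(i) In the analytic case,*
$$R_n/r_n\to\omega(1-\lambda/2)+(1-\omega)\sqrt{1-\lambda}.$$

*(ii) In the Sobolev case, $\liminf R_n/r_n\ge(1-\lambda)^{\beta/2}$. Moreover, $\limsup_n R_n/r_n$ tends to $(1-\lambda)^{\beta/2}$ as $\mu\to\infty$ with $\lambda$ fixed.*

*Thus, in both cases, $\liminf R_n^{\rm reg}/R_n$ can be made arbitrarily large by the choice of $A$ and $\lambda$.*

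Table 1 evaluates part (i) for $A_0=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ and for its cube. Theorem 3 applies to this example, so the minimax values are attained without knowing $A$.

Table 1. Limiting IMSE relative to $r_n$, analytic case

| $n_X/n$ | Regression adjustment | Minimax, $A=A_0$ | Minimax, $A=A_0^3$ |
|---|---|---|---|
| 1 | 0.750 | 0.727 | 0.710 |
| 9 | 0.550 | 0.425 | 0.333 |
| 99 | 0.505 | 0.288 | 0.129 |

## 5 Discussion

The value of an auxiliary variable for density estimation is not determined by how well it predicts the variable of interest. In example (iii), $X$ always determines $Y$ up to one coin toss, yet the minimax constant varies with the stretching between the two candidates.

The results are asymptotic and concern a fixed law $P$. They depend on exact atoms, and the first-order gain vanishes if $Y$ is blurred by independent noise with a fixed density. We have not studied how much of the gain survives in moderate samples or under noise that shrinks with $n$.

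For Sobolev classes, the exact constant is obtained only for isometric laws and in the limit of Theorem 4(ii). For other laws we have the bounds of Theorems 1(ii) and 2(iii). A data-driven estimator has been constructed only in the analytic case. Data that include unpaired observations of $Y$ are not covered.

## Appendix

Throughout, (C1) and (C2) hold, and $C$ denotes constants not depending on $n$ or $M$. Unsubscripted expectations refer to $P$.

Define
$$Sg=\lambda\Big(Tg-c\int gf\Big),\qquad \Sigma g=f\cdot(g-Sg),$$
and define $S_n,\Sigma_n$ with $\lambda_n$ in place of $\lambda$. The kernel $S$ is nonnegative, has total mass $\rho$, and is self-adjoint on $L^2(f)$. Hence $\Sigma$ is self-adjoint on $L^2(dy)$ with $C^{-1}\le\Sigma\le C$. Also $\Sigma_n=(1+o(1))\Sigma$ as quadratic forms.

From (2.2),
$$n\operatorname{var}\hat\theta(\psi,m)=\operatorname{var}(\psi-\lambda_nm)+\lambda_n(1-\lambda_n)\operatorname{var}m .$$
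Since $\int f\bar\psi\,T\psi=E|E[\psi\mid X]|^2$, it follows that
$$n\operatorname{var}\hat\theta(\psi)=\langle\Sigma_n\psi,\psi\rangle-(1-\lambda_n+\lambda_nc)|E\psi|^2 .$$
Passing from $P$ to $Q\in\mathcal Q_n$ changes the variance of a function of one observation by a factor within $1\pm1/\log n$. Thus, uniformly in $Q$ and $\psi$,

$$n\operatorname{var}_Q\hat\theta(\bar\psi)\le(1+o(1))\langle\Sigma\psi,\psi\rangle, \tag{A.1}$$

with asymptotic equality for $\psi=e_k$ as $|k|\to\infty$.

For an annulus $\Omega$ and $M>0$, let $\Pi=\Pi_\Omega$ be the orthogonal projection of $L^2(dy)$ onto $V=\operatorname{span}\{e_k:k\in M\Omega\}$. Put $\Pi^\perp=I-\Pi$. On $V$, define
$$\Gamma=(\Pi\Sigma^{-1}\Pi)^{-1},\qquad\Psi=\Sigma^{-1}\Gamma .$$
These operators are uniformly bounded, and

$$\Pi\Psi=I_V,\qquad\Pi^\perp\Sigma\Psi=0,\qquad\Psi^*\Sigma\Psi=\Gamma. \tag{A.2}$$

The main task is to compute $\operatorname{tr}\Gamma$. The result is a limit theorem of Szegő type, and we use three classical ideas to prove it. These are Wiener's argument for detecting atoms (Katznelson, 2004), the action of multipliers on oscillating functions (Zworski, 2012), and the link between Schur complements and escape probabilities (Doyle and Snell, 1984).

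For $\xi\in\Omega$, write $k=\lfloor M\xi\rfloor$, coordinatewise. For families $w(\xi)$ and $\tilde w(\xi)$ in $L^2(\mathbb T^p)$, possibly depending on $M$, put
$$[w,\tilde w]=\frac1{|\Omega|}\int_\Omega\langle w(\xi),\tilde w(\xi)\rangle\,d\xi,\qquad\|w\|_*^2=[w,w].$$
Write $w\approx\tilde w$ if $\|w-\tilde w\|_*\to0$ as $M\to\infty$. For bounded families indexed by $k$, the average over $\xi\in\Omega$ and the average over $k\in M\Omega$ differ by $o(1)$.

A *wave sum* is a countable sum
$$w(\xi)(y)=\sum_jh_j(\xi,y)\,e_k(\Phi_j(y)).$$
Here each $\Phi_j$ is a $C^1$ diffeomorphism between open sets. The amplitude $h_j$ is measurable, does not depend on $M$, and vanishes off the domain of $\Phi_j$. We also require $|h_j(\xi,y)|\le h_j^*(y)$ with $\sum h_j^*$ bounded.

**Lemma 1** *Let $w$ and $\tilde w$ be wave sums.*

*(i) $\displaystyle[w,\tilde w]\to\frac1{|\Omega|}\int_\Omega\int\sum_{i,j}h_i\overline{\tilde h_j}\,1\{\Phi_i(y)=\tilde\Phi_j(y)\}\,dy\,d\xi$.*

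*(ii) If $0\le U\le T$ is a kernel with no atoms, then $Uw\approx0$.*

*(iii) For any annulus $\Omega'$, $\ \Pi_{\Omega'}w\approx\sum_jh_j\,1_{\Omega'}(\Phi_j'^{\top}\xi)\,e_k\circ\Phi_j$.*

**Proof of Lemma 1.** The tails of a wave sum are small in $L^2$, uniformly in $M$ and $\xi$, and the operators involved are uniformly bounded. So it suffices to treat single terms $w=h\,e_k\circ\Phi$.

For $g\in L^1(\mathbb R^p)$ and $x\ne0$ in $\mathbb T^p$,

$$\int g(\xi)e_{\lfloor M\xi\rfloor}(x)\,d\xi\to0. \tag{A.3}$$

For the indicator of a box this follows by summing a geometric series, and the general case follows by density. Part (i) is then a consequence of dominated convergence.

For (ii), $\int_\Omega|Uw(\xi)(y)|^2d\xi$ equals
$$\iint U(y,dz)\,U(y,dz')\int_\Omega h(\xi,z)\overline{h(\xi,z')}\,e_k(\Phi(z)-\Phi(z'))\,d\xi .$$
By (A.3), the inner integral tends to zero unless $z=z'$. That set is null because $U$ has no atoms. Dominated convergence gives (ii).

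For (iii), let $\chi\in C_c^\infty(\mathbb R^p)$, and write $\chi(\zeta)=\int\check\chi(u)e^{-2\pi i\zeta\cdot u}du$. The multiplier $\chi_M:e_l\mapsto\chi(l/M)e_l$ acts by
$$\chi_Mg(y)=\int\check\chi(u)g(y-u/M)\,du .$$
Fix $\xi$. On the domain of $\Phi$,
$$e_k(\Phi(y-u/M))/e_k(\Phi(y))\to\exp\{-2\pi i(\Phi'(y)^{\top}\xi)\cdot u\}.$$
Therefore

$$\|\chi_Mw-\chi(\Phi'^{\top}\xi)w\|\to0. \tag{A.4}$$

This holds first when $h(\xi,\cdot)$ is continuous with compact support in that domain, and then for all $h(\xi,\cdot)\in L^2$ by density.

Choose such functions $0\le\chi^-\le1_{\Omega'}\le\chi^+\le1$ that agree outside a small neighbourhood of $\partial\Omega'$. By Parseval's identity and (A.4),
$$\|(\Pi_{\Omega'}-\chi_M^-)w\|\le\|(\chi^+-\chi^-)_Mw\|\to\|(\chi^+-\chi^-)(\Phi'^{\top}\xi)\,h\| .$$
By Fubini's theorem, for almost every $\xi$ we have $\Phi'(y)^{\top}\xi\notin\partial\Omega'$ for almost every $y$. Shrinking the neighbourhood proves the required convergence for such $\xi$. Dominated convergence in $\xi$ completes the proof. □

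**Lemma 2** *For every annulus $\Omega$, as $M\to\infty$,*

$$\frac{\operatorname{tr}\Gamma}{\dim V}\to v(\Omega),\qquad\frac1{\dim V}\sum_{k\in M\Omega}\langle\Sigma e_k,e_k\rangle\to1-\lambda\kappa. \tag{A.5}$$

*Moreover,*

$$\lim_{J\to\infty}\limsup_{M\to\infty}\|\Pi_{JB}^\perp\Psi\Pi e_k\|_*=0. \tag{A.6}$$

**Proof of Lemma 2.** Assign each atom of $T(y,\cdot)$ to the least index $j$ representing it, and denote its mass by $t_j(y)$. Then
$$Sg=\lambda\sum_jt_j\,g\circ\phi_j+Ug,$$
where $0\le U\le T$ has no atoms and $\lambda\sum t_j\le\rho$.

Put $w_0=e_k$, $u_r=Sw_{r-1}$ and $w_r=\Pi^\perp u_r$. By induction, using Lemma 1(ii) and (iii), $u_r$ is $\approx$ a wave sum indexed by $(j_1,\dots,j_r)$. To describe it, write $y_0=y$ and $y_i=\phi_{j_i}(y_{i-1})$, and let $\Phi_{i,r}=\phi_{j_r}\circ\dots\circ\phi_{j_{i+1}}$. The term with this index has phase $\Phi_{0,r}$ and amplitude

$$\lambda^r\prod_{i=1}^rt_{j_i}(y_{i-1})\ \prod_{i=1}^{r-1}1\{\Phi_{i,r}'(y_i)^{\top}\xi\notin\Omega\}. \tag{A.7}$$

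The amplitudes sum to at most $\rho^r$. The same description holds for $w_r$, with the extra indicator corresponding to $i=0$.

Apply Lemma 1(i) to $[fu_r,e_k]$. Only closed paths, with $y_r=y_0$, contribute. At almost every starting point of a closed path, $\Phi_{0,r}'=I$. Hence $\Phi_{i,r}'(y_i)=(D_i\cdots D_1)^{-1}$. The vector in the $i$th indicator of (A.7) is therefore $\xi_i$, and $\xi_r=\xi_0\in\Omega$. For $r\ge1$ we obtain

$$[fu_r,e_k]\to\lambda^r\Pr(\tau=r,\ Z_r=Z_0),\qquad[fw_r,e_k]\to0. \tag{A.8}$$

The second limit holds because the extra indicator vanishes on closed paths. The case $r=1$ proves the second part of (A.5), since $Z_1=Z_0$ implies $\tau=1$ almost surely.

Let $\psi^N=\sum_{r=0}^Nw_r$ and $\psi^*=\Psi\Pi e_k$. Both have projection $\Pi e_k$ on $V$. Also
$$\Sigma\psi^N=fe_k-\sum_{r=1}^Nf\,\Pi u_r-fu_{N+1}.$$
Lemma 1(iii) gives $\Pi^\perp(fe_k)\approx0$ and $\Pi^\perp(f\,\Pi u_r)\approx0$. Thus $\limsup\|\Pi^\perp\Sigma\psi^N\|_*\le C\rho^{N+1}$, with $C$ independent of $N$.

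The difference $g=\psi^N-\psi^*$ lies in $V^\perp$. By (A.2),
$$C^{-1}\|g\|^2\le\langle\Sigma g,g\rangle=\langle\Pi^\perp\Sigma\psi^N,g\rangle .$$
It follows that

$$\limsup_{M\to\infty}\|\psi^N-\psi^*\|_*\le C\rho^{N+1}. \tag{A.9}$$

Now $\operatorname{tr}\Gamma/\dim V=[\Sigma\psi^*,e_k]+o(1)$, while (A.8) gives
$$[\Sigma\psi^N,e_k]\to1-\sum_{r=1}^{N+1}\lambda^r\Pr(\tau=r,\ Z_r=Z_0).$$
Letting $N\to\infty$ proves the first part of (A.5). Finally, the analogue of (A.6) holds for every wave sum, by Lemma 1(iii) and dominated convergence. It passes to $\psi^*$ by (A.9). □

**Proof of Theorem 1.** *Upper bound in (i).* Use (2.3) with $\Omega=B$, $M=M_+$, $b_k=1$ and $\psi_k=\Psi e_k$. With $\delta=q-f$, the bias is $(\Psi^*-I)\Pi^\perp\delta$. Its squared norm is at most $Ce^{-2\gamma M}=o(1/n)$. By (A.1), (A.2) and (A.5), the integrated variance is at most
$$(1+o(1))\operatorname{tr}\Gamma/n\sim v(B)r_n .$$

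*A Bayes bound.* Take finitely many disjoint annuli $\Omega_i$, with associated $V_i$ and $\Gamma_i$, and numbers $0<z_i\le\log n$. On the real functions in $V=\bigoplus V_i$, put $\Lambda=n^{-1}\bigoplus z_i\Gamma_i$.

Fix $\eta\in(0,1)$ and let $\delta=\Lambda^{1/2}\zeta$. The coordinates of $\zeta$ in a real orthonormal basis are independent. They have a common smooth, symmetric, compactly supported density with variance 1 and Fisher information at most $1+\eta$. With $d=\dim V$, we have surely
$$\|\delta\|^2\le Cd\max z_i/n,\qquad\|\delta\|_\infty\le\sqrt d\,\|\delta\| .$$
In both applications below, $d/\sqrt n$ decays as a power of $n$; in the Sobolev case this uses $s>p/2$. Hence $\|\delta\|_\infty=o(1/\log n)$.

Put
$$g=(I-S_n)^{-1}(\delta/f)=\Sigma_n^{-1}\delta,\qquad u=g(Y)-\lambda_nE[g(Y)\mid X],\qquad dQ_\delta=(1+u)\,dP .$$
The Neumann series shows that $Eg=0$ and $\|u\|_\infty\le C\|\delta\|_\infty$. Further,
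$$E[u\mid Y]=(I-\lambda_nT)g=\delta/f,\qquad E[u\mid X]=(1-\lambda_n)E[g\mid X].$$
So $Q_\delta$ has marginal density $f+\delta$. For large $n$ it belongs to $\mathcal Q_n$ whenever $\delta\in\mathcal E$.

The map $\delta\mapsto u$ is linear. Since $n_X(1-\lambda_n)=n\lambda_n$,
$$nEu^2+n_XE(E[u\mid X])^2=n\{Eg^2-\lambda_nE(E[g\mid X])^2\}=n\langle\Sigma_n^{-1}\delta,\delta\rangle .$$
The Fisher information matrix of the data is therefore at most $(1+o(1))\,n\Pi\Sigma^{-1}\Pi$ throughout the support of the prior, where $\Pi$ now projects on $V$.

The matrix van Trees inequality states that the Bayes mean squared error matrix dominates the inverse of the sum of the prior information and the average Fisher information (see Gill and Levit, 1995). For large $n$, the Bayes risk is thus at least

$$\frac{\operatorname{tr}(\Lambda^{-1}+n\Pi\Sigma^{-1}\Pi)^{-1}}{1+\eta}\ \ge\ \frac1{(1+\eta)n}\sum_i\frac{z_i}{1+z_i}\operatorname{tr}\Gamma_i . \tag{A.10}$$

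For the last inequality, the $i$th diagonal block of the matrix being inverted is $n(1+1/z_i)\Gamma_i^{-1}$. A diagonal block of the inverse of a positive matrix dominates the inverse of the corresponding block.

*Lower bound in (i).* Use the single annulus $B$, with $M=M_-$ and $z=\log n$. Then
$$\sum a_k^2|\delta_k|^2\le Cd\,e^{-\sqrt{\log n}}\log n\to0,$$
so the prior is supported in $\mathcal Q_n$. By (A.10) and (A.5), $\liminf R_n/r_n\ge v(B)/(1+\eta)$. Let $\eta\downarrow0$.

*Proof of (ii).* For $\nu<1$ and $1\le i\le i_0$, take
$$\Omega_i=\{\nu^{i+1}<|\xi|\le\nu^i\},\qquad z_i=(1-\eta)(\nu^{-is}-1).$$
The recursion for $\xi_r$ is linear, so all the $v(\Omega_i)$ have a common value $v_\nu$. This value is positive by (A.5), since $\Gamma\ge C^{-1}$.

The ratios $|\xi_r|/|\xi_0|$ depend only on the chain and on the direction of $\xi_0$. A return to $\Omega_i$ occurs if the ratio is 1, and is impossible if it is outside $(\nu,1/\nu)$. The $r$th term of the expectation in (2.4) is at most $\rho^r$. Hence $v_\nu\to v_\circ$ as $\nu\uparrow1$.

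By convergence of Riemann sums, we can take $\nu$ arbitrarily close to 1 and $i_0$ large, so that

$$\sum|\Omega_i|z_i\nu^{2is}<\int b(1-b),\qquad\sum|\Omega_i|\frac{z_i}{1+z_i}\ge(1-2\eta)\int b. \tag{A.11}$$

Put $M=M(n/v_\nu)$. By (2.1), (A.5) and (A.11), the prior mean of $\sum|k|^{2s}|\delta_k|^2$ has upper limit less than $L$. This sum is a quadratic form in $\zeta$, of dimension $O(M^p)$ and operator norm $O(M^{-p})$. Its variance is $O(M^{-p})$, so $\Pr(\delta\notin\mathcal E)\to0$.

All $\delta$ in the support lie in an $L^2$ ball of squared radius $O(r_n)$. Projecting an estimator of $\delta$ onto this ball does not increase its loss there, and bounds the loss by $O(r_n)$. The Bayes risk is therefore at most $R_n+o(r_n)$. Now (A.10) and (A.11) give
$$\liminf R_n/r_n\ge v_\nu^\beta\,\frac{1-2\eta}{1+\eta}.$$
Let $\nu\uparrow1$ and $\eta\downarrow0$. □

**Proof of Theorem 2.** We first bound the risk of (2.3) in the Sobolev case. Take $b_k=b(k/M)$ and $\psi_k=e_k+He_k$, where $H=\Pi_{JB}^\perp H\Pi_B$ for some $J>1$.

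Let $x_1^2$ and $x_2^2$ be the parts of $\sum|k|^{2s}|\delta_k|^2$ with $|k|\le JM$ and $|k|>JM$. The squared bias is at most
$$M^{-2s}\{(x_1+\|H\|J^{-s}x_2)^2+J^{-2s}x_2^2\}.$$
By the Cauchy–Schwarz inequality and (A.1), the maximum risk is at most

$$LM^{-2s}\Big(1+\frac{\|H\|^2}{J^{2s}-1}\Big)+\frac{1+o(1)}n\sum_{0<|k|\le M}b_k^2\langle\Sigma\psi_k,\psi_k\rangle. \tag{A.12}$$

(i) In the Sobolev case take $H=0$ and $M=M(n/(1-\lambda\kappa))$. Apply (A.5) on thin annuli and use (2.1). Then (A.12) is asymptotic to $(1-\lambda\kappa)^\beta r_n$. In the analytic case, $b_k=1$, $\psi_k=e_k$ and $M=M_+$ give the corresponding upper bound.

For the lower bound, put $\sigma_k^2=\langle\Sigma e_k,e_k\rangle$. Use $\Omega_i$, $z_i$ and $M$ as in the lower bounds of Theorem 1, with $1-\lambda\kappa$ in place of $v_\nu$. In the analytic case, omit the frequencies $|k|\le\sqrt M$.

Let $\delta_k=(z_i\sigma_k^2/n)^{1/2}$ for $k\in M\Omega_i$, and $\delta_k=0$ otherwise. The same calculations show that $dQ_\pm=(1\pm\delta/f)dP$ belong to $\mathcal Q_n$ for large $n$.

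A regression-adjusted estimator has Fourier coefficients $g_k+K_k\hat\theta(\bar e_k)$. By the equality case of (A.1), its average risk under $Q_+$ and $Q_-$ is at least
$$(1-o(1))\sum_i\sum_{k\in M\Omega_i}\Big\{|1-K_k|^2\delta_k^2+|K_k|^2\frac{\sigma_k^2}n\Big\}\ \ge\ \frac{1-o(1)}n\sum_i\frac{z_i}{1+z_i}\sum_{k\in M\Omega_i}\sigma_k^2 .$$
The second part of (A.5) completes the proof as before.

(ii) If $P$ is isometric, $|\xi_r|$ is constant until it becomes infinite. Then $\tau\in\{1,\infty\}$ and $v(B)=v_\circ=1-\lambda\kappa$. Apply Theorem 1 and part (i).

(iii) We may enlarge the family $\{\phi_j\}$ so that it is closed under inverses. Almost surely, the first step is atomic if and only if $(Z_0,Z_1)$ lies in the union of the graphs. This set is symmetric, and so is the law of $(Z_0,Z_1)$.

Consequently, on the event that the first step is atomic, $T(Z_1,\{Z_0\})>0$ almost surely, and $D_1^{-1}$ has the same law as $D_1$. A matrix with $\|D\|\le1$ and $\|D^{-1}\|\le1$ is orthogonal. So if $P$ is not isometric, each of the events $\|D_1\|>1$ and $\|D_1^{-1}\|>1$ has positive probability.

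In the analytic case, it follows that with positive probability the frequency leaves $B$ at an atomic first step and the second step retraces it. Thus $\Pr(\tau=2,Z_2=Z_0)>0$, and $v(B)<1-\lambda\kappa$.

In the Sobolev case, keep $M=M(n/(1-\lambda\kappa))$ and take $H=-\alpha\Pi_{JB}^\perp\Sigma\Pi_B$ with $\alpha>0$. Then
$$\langle\Sigma\psi_k,\psi_k\rangle\le\sigma_k^2-(2\alpha-C\alpha^2)\|\Pi_{JB}^\perp\Sigma e_k\|^2 .$$
Distinct indices $j$ with $t_j(y)>0$ have distinct values $\phi_j(y)$. Lemma 1 therefore gives
$$M^{-p}\sum_kb_k^2\|\Pi_{JB}^\perp\Sigma e_k\|^2\to\lambda^2\sum_j\int_B\int b(\xi)^2f(y)^2t_j(y)^2\,1\{|\phi_j'(y)^{\top}\xi|>J\}\,dy\,d\xi .$$
The limit is positive for some $J>1$, because $\Pr(\|D_1\|>1)>0$. In (A.12), the variance term thus falls by at least a positive multiple of $\alpha r_n$ for small $\alpha$. The bias term rises by only $O(\alpha^2r_n)$. A small fixed $\alpha$ proves the result. □

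**Proof of Theorem 3.** The lower bound is Theorem 1(i). For the upper bound, write $M=M_+$, $\Omega=B$ and $d=\dim V$, and condition on the pilot sample.

Uniformly over $\mathcal Q_n$, $\sum_{|l|>M}|q_l|^2\le Ce^{-2\gamma M}$. The integrated squared bias is therefore at most $C(1+d\log n)e^{-2\gamma M}=o(r_n)$. The conditional variance of the $k$th coefficient is at most $E_Q\ell(\psi_k,m_k)/(n-n_0)$, where the expectation is over a new pair.

All admissible $\psi$ are bounded by a fixed power of $\log n$. So is $m_k$, since it is the pilot average of $\psi_k$ in each nonempty cell. Consider all pairs $(\psi,m)$ obeying this bound. On each cell, $\ell(\psi,m)$ is a trigonometric polynomial in $Y$ with frequencies $|l|\le2M^2$ and polylogarithmic coefficients.

Let $\Delta$ be the supremum, over these pairs, of the absolute difference between the pilot average of $\ell$ and $E_Q\ell$. Bounding each cell and frequency separately gives
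$$E_Q\Delta\le(\log n)^C\sum_{G\in\mathcal C_n}\{Q(X\in G)/n_0\}^{1/2}\le(\log n)^C(\sqrt n/n_0)^{1/2}\to0 .$$

Fix $J>1$, and put $\psi_k^\circ=\Pi_{JB}\Psi e_k$ and $m_k^\circ=E[\psi_k^\circ\mid\mathcal C_n]$. For large $n$, $\psi_k^\circ$ is admissible. Values on empty cells do not affect the pilot average, so
$$E_Q\ell(\psi_k,m_k)\le E_Q\ell(\psi_k^\circ,m_k^\circ)+2\Delta .$$
Let $\mathcal D\psi=E[\psi\mid X]-E[\psi\mid\mathcal C_n]$. Expanding $\ell$ gives
$$E_Q\ell(\psi_k^\circ,m_k^\circ)\le(1+o(1))\{\langle\Sigma\psi_k^\circ,\psi_k^\circ\rangle+E|\mathcal D\psi_k^\circ|^2\}.$$
By (C3) and the Hilbert–Schmidt inequality,
$$\sum_kE|\mathcal D\psi_k^\circ|^2\le\|\Psi\|^2\sum_{0<|l|\le JM}E|\mathcal De_l|^2=o(d).$$
By (A.2), (A.5) and (A.6), the upper limit of $d^{-1}\sum_k\langle\Sigma\psi_k^\circ,\psi_k^\circ\rangle$ tends to $v(B)$ as $J\to\infty$. Since $d/(n-n_0)\sim r_n$, the result follows. □

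**Proof of Theorem 4.** Take $c=0$. We have $Z_r=A^{W_r}Z_0$ and $\xi_r=A^{-W_r}\xi_0$, where $W$ is a random walk with steps $-1,0,1$ of probabilities $1/4,1/2,1/4$. Almost surely, $Z_r=Z_0$ only if $W_r=0$.

The generating function $F$, at $\lambda$, of the time for the walk to pass from 1 to 0 solves $F=\lambda(1+F)^2/4$. Hence
$$F=(1-\sqrt{1-\lambda})^2/\lambda<1,\qquad1-\lambda/2-\lambda F/2=\sqrt{1-\lambda}.$$

(i) The sequence $j\mapsto|A^j\xi_0|^2$ is convex. If a neighbour of 0 has its frequency outside $B$, so do all sites beyond it. Each neighbour has its frequency inside $B$ with probability $|B\cap AB|/|B|$.

Applying $A^{-1/2}$ (or $(-A)^{-1/2}$, up to sign, which leaves $B$ unchanged) turns $B\cap AB$ into the intersection of two perpendicular ellipses with semi-axes $\mu^{\pm1/2}$. Its area is $4\arctan(1/\mu)$, so the probability is $\omega$. Therefore
$$v(B)=1-\lambda/2-(1-\omega)\lambda F/2,$$
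which is the stated value.

(ii) Almost surely $|A^j\xi_0|\ne|\xi_0|$ for all $j\ne0$. Hence $v_\circ=1-\lambda/2-\lambda F/2=\sqrt{1-\lambda}$, and Theorem 1(ii) gives the lower bound.

For the upper bound, put $J=\sqrt\mu$ and $M=M(n/\sqrt{1-\lambda})$. For $0<|k|\le M$, let
$$\psi_k=\sum_{j\in\mathbb Z}F^{|j|}e_{A^jk}$$
if both $|Ak|$ and $|A^{-1}k|$ exceed $JM$, and let $\psi_k=e_k$ otherwise. By convexity, $He_k=\psi_k-e_k$ contains only frequencies beyond $JM$. Also $\|H\|\le2F/(1-F)$.

Since $Te_k=(2e_k+e_{Ak}+e_{A^{-1}k})/4$, the equation for $F$ gives $\Sigma\psi_k=\sqrt{1-\lambda}\,e_k$ for indices of the first kind. For these, $\langle\Sigma\psi_k,\psi_k\rangle=\sqrt{1-\lambda}$. The remaining indices lie in two strips of width $2JM/\mu$, so their limiting proportion is $O(\mu^{-1/2})$. Now (A.12) yields
$$\limsup R_n/r_n\le(1-\lambda)^{\beta/2}\{1+O(\mu^{-s})+O(\mu^{-1/2})\}.$$

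The last assertion follows from Theorem 2(i), on taking $\lambda$ close to 1 and then replacing $A$ by a high power of itself. □
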